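# Sharp Liouville Inequalities for Nonlinear Compartmental Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note relates the decay rates of a time-varying compartmental system to the eigenvalues of its frozen coefficient matrices. Liouville's formula does so for the sum of the rates. We show that, whenever the long-time averages exist, the $k$-th elementary symmetric function of the rates is at least $2^{1-k}$ times a power mean in time of the same function of the negated frozen eigenvalues. Each constant is optimal. A finite-time form holds for all locally integrable coefficients, however large or rapidly varying, and hence for the tracer dynamics along any solution of a nonlinear system. It yields an explicit washout estimate from the determinant and the trace alone. With other constants, the inequality extends to linear time-varying systems that are nonexpansive in a polyhedral norm.

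## I. Introduction

Road traffic, drug distribution and Markov chains are all modeled by compartmental systems, in which mass moves between $n$ sites and may leave to an environment [2]. If the coefficients are constant, their eigenvalues give all $n$ decay rates. In most applications the coefficients depend on time and on the state. The aim of this note is to determine what the eigenvalues still tell us in that case.

For general linear systems, frozen eigenvalues do not determine stability [3], and one usually assumes slow variation [4]. Diagonal dominance helps. Nakajima [5] and Palmer [6] showed that a bounded, real, weakly diagonally dominant system with nonpositive diagonal is exponentially stable if its determinant stays away from zero. Related criteria are known for switched compartmental systems [7] and for networks with a polyhedral Lyapunov function [8]. These results are qualitative. Quantitative estimates, such as those in [9]–[11], address one dominant rate.

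For nonlinear nonautonomous compartmental systems, Wiersdalen et al. [1] obtained an explicit rate from a linear Lyapunov function. They also showed that their condition forces one ordering of the compartments to be "downstream" at all times and states. Their rate is that of a chain $g_n(a,b)$, in which mass advances toward the exit at rate $a$ and returns to the first compartment at rate $b$. Our starting point is that $\det(-g_n(a,b))=a^n$ for every $b$. As $b$ grows, one rate falls like $a^n/b^{n-1}$, but the other $n-1$ rise like $b$.

We prove that this trade-off survives arbitrary time variation. Let $\dot z=A(t)z$ be compartmental with decay rates $\chi_1,\dots,\chi_n$, and suppose that these rates and the time averages below exist. Then, for $k=1,\dots,n$,

$$
s_k(\chi_1,\dots,\chi_n)\ \ge\ 2^{1-k}\left(\lim_{t\to\infty}\frac1t\int_0^t s_k(-A(r))^{1/k}\,dr\right)^{k},
$$

where $s_k$ is the $k$-th elementary symmetric function, applied on the right to the eigenvalues. For $k=1$ equality holds, by Liouville's formula. For $k=n$, the frozen determinant bounds the product of all decay rates. To our knowledge, the inequalities with $k\ge2$ are new.

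The proof uses two known devices: quadratic forms whose weights are transported by a Markov chain [10], [12], [13], and continuous QR factorization [14]. The new steps are a comparison of minors that needs no lower bound on the weights, and a cap on the weights that recovers the optimal constant.

Section II introduces the systems and their decay rates. Section III-A contains the inequality and its optimality, Section III-B applies it to washout and to unbounded perturbations, and Section III-C treats polyhedral norms and sampled systems. An example is given in Section IV, and Section V concludes. The proofs are collected in the Appendix.

*Notation:* Throughout, $n\ge2$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $\mathbf 1:=(1,\dots,1)$. For a square matrix $M$, $s_k(M)$ is the sum of its $k\times k$ principal minors, which equals $s_k$ of its eigenvalues. Thus $s_1=\operatorname{tr}$ and $s_n=\det$, and we set $s_0:=1$. The singular values of $M$ are $\sigma_1(M)\ge\dots\ge\sigma_n(M)$, and $\|M\|:=\sigma_1(M)$. For real $c$, let $c_\pm:=\max\{\pm c,0\}$.

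## II. Compartmental Systems

Let $\mathcal W_n$ be the set of $A\in\mathbb R^{n\times n}$ such that

$$A_{jj}+\sum_{i\ne j}|A_{ij}|\le0,\qquad j=1,\dots,n.$$

The set $\mathcal C_n$ of *compartmental* matrices consists of those $A\in\mathcal W_n$ whose off-diagonal entries are nonnegative. We consider

$$\dot x(t)=f(t,x(t))\,x(t). \tag{C}$$

**Assumption 1.** The set $\mathcal X$ lies in $[0,\infty)^n$, the map $f:[0,\infty)\times\mathcal X\to\mathcal C_n$ is continuous, and solutions starting in $\mathcal X$ exist and remain in $\mathcal X$ for all $t\ge0$.

Fix a solution $x$ and set $A(t):=f(t,x(t))$. A tracer carried by the flow obeys

$$\dot z(t)=A(t)z(t). \tag{L}$$

If $\Phi$ is the fundamental matrix of (L) with $\Phi(0)=I$, then $x(t)=\Phi(t)x(0)$. System (L) also arises as the linearization of any system with a compartmental Jacobian.

We study (L) for an arbitrary locally integrable $A:[0,\infty)\to\mathcal W_n$. The norm $|z|_1$ is then nonincreasing, so $\|\Phi(t)\|\le\sqrt n$. The eigenvalues of $A(t)$ have nonpositive real parts, so $s_k(-A(t))\ge0$.

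**Definition 1.** For $i,k\in\{1,\dots,n\}$, let

$$\ell_i(t):=\log\frac{\sqrt n}{\sigma_i(\Phi(t))},\qquad D_k(t):=\int_0^t s_k(-A(r))^{1/k}\,dr.$$

System (L) *has mean rates* if all the limits

$$\chi_i:=\lim_{t\to\infty}\frac{\ell_i(t)}t,\qquad \delta_k:=\lim_{t\to\infty}\frac{D_k(t)}t$$

exist and are finite. The $\chi_i$ are the *decay rates*, that is, the negated Lyapunov exponents.

We have $0\le\ell_1\le\dots\le\ell_n$. Mean rates exist for periodic coefficients, and almost surely for stationary ergodic integrable ones. Liouville's formula reads

$$\sum_{i=1}^n\ell_i(t)=D_1(t)+\tfrac n2\log n. \tag{1}$$

**Remark 1.** For $F\in\mathcal C_n$, let node $0$ be the environment and put $F_{0j}:=-\sum_{i=1}^nF_{ij}$. Give the arc $j\to i$ the weight $F_{ij}$, where $1\le j\le n$, $0\le i\le n$ and $i\ne j$. The matrix-tree theorem [15] states that $s_k(-F)$ is the sum of the products of the weights over all sets of $k$ arcs with distinct tails and no cycle. Consequently,

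$$s_k(-F-p)\ge s_k(-F)\quad\text{for all }p\in\mathcal C_n,\qquad \det(-F)\le\prod_j|F_{jj}|. \tag{2}$$

In these terms, $g_n(a,b)$ has the arcs $1\to2\to\dots\to n\to0$ of weight $a$ and the arcs $j\to1$, $j\ge2$, of weight $b$.

## III. Main Results

### A. Decay Rates and Frozen Eigenvalues

**Theorem 1.** *Let $A:[0,\infty)\to\mathcal W_n$ be locally integrable. Then*

$$s_k(\ell(t))\ \ge\ 2^{1-k}D_k(t)^k,\qquad t\ge0,\quad k=1,\dots,n. \tag{3}$$

*In particular, if (L) has mean rates, then*

$$s_k(\chi)\ \ge\ 2^{1-k}\delta_k^{\,k},\qquad k=1,\dots,n. \tag{4}$$

For $k=n$, the geometric mean of the decay rates is therefore at least half the time average of the geometric mean of the moduli of the frozen eigenvalues. The factor one half depends neither on the dimension nor on the network.

**Remark 2.** The theorem also holds under dominance by rows, and hence for consensus dynamics. Indeed, the coefficient $r\mapsto A(t-r)^\top$ has fundamental matrix $\Phi(t)^\top$ at time $t$.

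Combining (4) with (1) bounds the individual rates.

**Proposition 1.** *In the setting of Theorem 1, suppose (L) has mean rates and $c:=\delta_1/n>0$. Then*

$$\chi_1\ \ge\ \delta_n^{\,n}\left(\frac{n-1}{2\delta_1}\right)^{n-1}, \tag{5}$$

$$\chi_j\ \ge\ \frac c{\mathrm e}\left(\frac{\delta_n}{2c}\right)^{n/j},\qquad j=1,\dots,n. \tag{6}$$

*If $\mathbf 1^\top A\equiv0$ and $n\ge3$, then $\chi_1=0$ and*

$$\chi_2\ \ge\ \delta_{n-1}^{\,n-1}\left(\frac{n-2}{2\delta_1}\right)^{n-2}. \tag{7}$$

By (6), at least half of the rates are no smaller than $\delta_n^2/(4\mathrm e c)$, whatever the size of the network. For closed compartmental systems, (7) bounds the rate at which the initial distribution is forgotten.

The constants in (4) and (5) cannot be improved, even for compartments arranged in a line.

**Theorem 2.** *Fix $\epsilon>0$ and $1\le k\le n$. There is a continuous, periodic, tridiagonal $A:[0,\infty)\to\mathcal C_n$ with $\delta_k>0$ and*

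$$s_k(\chi)\le(1+\epsilon)\,2^{1-k}\delta_k^{\,k}.$$

*For $k=n$, it can be chosen so that, in addition, $\chi_1$ is at most $1+\epsilon$ times the right-hand side of (5).*

For $k=n$, these examples are channels with an exit at each end, in which the direction of flow reverses rapidly. The two directions require opposite orderings, so the condition of [1] does not apply to them.

### B. Washout and Robustness

We now return to the nonlinear system. The quantities $\ell_i$ and $D_k$ are evaluated along the solution under consideration.

**Theorem 3.** *Under Assumption 1, every solution of (C) satisfies*

$$|x(t)|_1\le n\exp\left(-\frac{(n-1)^{n-1}D_n(t)^n}{\big(2D_1(t)+n\log n\big)^{n-1}}\right)|x(0)|_1. \tag{8}$$

*If $a,\tau>0$ are such that $D_n(t)\ge at$ and $D_1(t)\le\tau t$ for all $t\ge0$, then*

$$|x(t)|_1\le n^{5/4}\,\mathrm e^{-\lambda t}|x(0)|_1,\qquad \lambda:=a^n\left(\frac{n-1}{2\tau}\right)^{n-1}. \tag{9}$$

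**Remark 3.** The hypotheses of (9) hold for all solutions if $\det(-f)\ge a^n$ and $|\operatorname{tr}f|\le\tau$ everywhere. Two scalar bounds thus give exponential stability with an explicit rate, and no permutation has to be found. This quantifies the criterion of [5], [6]. The estimate (8) also allows $f$ to be unbounded, and singular part of the time.

The next result concerns the perturbed systems of [1], without the boundedness assumption made there.

**Proposition 2.** *Suppose Assumption 1 holds and $f(t,q)=F+p(t,q)$, where $F$ and all $p(t,q)$ belong to $\mathcal C_n$.*

*i) Along every solution, $s_k(\ell(t))\ge2^{1-k}s_k(-F)\,t^k$ for all $k$ and $t$.*

*ii) If $F$ is nonsingular and a solution $x$ satisfies*

$$\liminf_{t\to\infty}\ t^{-n/(n-1)}\int_0^t|\operatorname{tr}p(r,x(r))|\,dr=0,$$

*then $x(t)\to0$. This statement fails if $n/(n-1)$ is replaced by any larger number.*

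When mean rates exist, i) gives $\chi_1\cdots\chi_n\ge2^{1-n}|\det F|$. A compartmental perturbation of a nonsingular $F$ can make one mode arbitrarily slow only by making others fast.

### C. Piecewise Linear Lyapunov Functions and Sampled Systems

Theorem 1 concerns systems that do not expand the $1$-norm. No such result holds for the Euclidean norm, since the generator of a planar rotation has determinant one and both decay rates zero. It does hold for every polyhedral norm.

Let $\mathcal B\subset\mathbb R^n$ be a polytope with vertices $v_1,\dots,v_N$ and with the origin in its interior. Let $\Delta^+$ be the largest absolute determinant of $n$ vertices. Let $\Delta^-$ be the smallest nonzero absolute determinant of $n$ vectors, each of which is a vertex or a difference of two vertices. Define

$$\kappa:=\frac{\Delta^+}{\Delta^-},\qquad \gamma:=\max_j|v_j|_2\,\Big\|\Big(\frac1N\sum_jv_jv_j^\top\Big)^{-1}\Big\|^{1/2}.$$

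**Theorem 4.** *Let $A:[0,\infty)\to\mathbb R^{n\times n}$ be locally integrable, and suppose $\mathrm e^{rA(t)}\mathcal B\subset\mathcal B$ for all $r,t\ge0$. Then the numbers $\ell_i^{\mathcal B}(t):=\log(\gamma/\sigma_i(\Phi(t)))$ are nonnegative, and*

$$s_k(\ell^{\mathcal B}(t))\ \ge\ \frac{D_k(t)^k}{2^k\kappa},\qquad t\ge0,\quad k=1,\dots,n.$$

In particular, Theorem 4 applies to the linearization along any trajectory of a $C^1$ system that is nonexpansive in a polyhedral norm.

The determinant bound is void if every frozen matrix is singular, as happens when the routes to the environment are never open simultaneously. The following sampled version covers that situation.

**Proposition 3.** *Let $P_1,\dots,P_N$ be invertible nonnegative $n\times n$ matrices with column sums at most one. Set $\ell_i:=\log(\sqrt n/\sigma_i(P_N\cdots P_1))$. Then*

$$\prod_{i=1}^n\big(1-\mathrm e^{-2\ell_i/N}\big)\ \ge\ \prod_{r=1}^N\Big(\det(I-P_r)\prod_{j=1}^n(P_r)_{jj}\Big)^{1/N}.$$

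For compartmental (L), one may take the $P_r$ to be the transition matrices over consecutive time intervals. We do not claim that the constants in Theorem 4 or Proposition 3 are optimal.

## IV. Numerical Example

Consider the example of [1], where $n=3$ and

$$f(t,q)=\begin{bmatrix}-u&r&0\\0&-u-r&r\\u&u&-u-r\end{bmatrix},\qquad r:=|q|_1,\quad u:=\frac1{1+r}.$$

For $M\ge1/2$, let $\mathcal X$ be the forward invariant set $\{q\ge0:|q|_1\le M\}$. We have

$$\det(-f)=\frac{1+r+r^2}{(1+r)^3},\qquad |\operatorname{tr}f|=\frac3{1+r}+2r.$$

On $[0,M]$, the determinant is smallest and $|\operatorname{tr}f|$ is largest at $r=M$. Hence (9) holds with

$$\lambda=\frac{1+M+M^2}{(1+M)(3+2M+2M^2)^2}.$$

The rate certified in [1] is the slowest rate of $g_3(1/(1+M),M)$.

| $M$ | Rate from [1] | Rate from Theorem 3 |
|---|---|---|
| $1$ | $4.0\cdot10^{-2}$ | $3.1\cdot10^{-2}$ |
| $10$ | $7.3\cdot10^{-6}$ | $2.0\cdot10^{-4}$ |
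| $100$ | $9.7\cdot10^{-11}$ | $2.5\cdot10^{-7}$ |
| $M\to\infty$ | $\sim M^{-5}$ | $\sim M^{-3}/4$ |

The linear Lyapunov function is somewhat better for $M=1$. For large $M$, Theorem 3 gains a factor of order $M^2$.

## V. Conclusion

For a compartmental system with mean rates, each coefficient of the frozen characteristic polynomial bounds the corresponding symmetric function of the decay rates. The largest possible loss in the $k$-th coefficient is exactly the factor $2^{k-1}$. The finite-time form gives washout estimates for nonlinear systems without a common ordering, a bound on the coefficients, or slow variation. These washout conditions are sufficient but not necessary. An inequality of the same form holds whenever a polyhedral norm is nonincreasing.

## Appendix

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal C_n$, $\mathcal W_n$ | Compartmental and weakly column dominant matrices |
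| $s_k$ | $k$-th elementary symmetric function |
| $\ell_i$, $\chi_i$ | Accumulated decay and decay rate |
| $D_k$, $\delta_k$ | Integral and time average of $s_k(-A)^{1/k}$ |
| $m$ | $n-k$ |
| $y$, $Y$ | Positive weight vector and $\operatorname{diag}(y)$ |

### B. Supporting lemmas

The first lemma expresses singular values through a moving orthonormal frame, as in [14].

**Lemma 1.** *Let $A$ be integrable on $[0,t]$. Let $\Sigma$ be absolutely continuous, symmetric and positive definite on $[0,t]$, and let $\gamma>0$ satisfy $\|\Sigma(t)\|\,\|\Sigma(0)^{-1}\|\le\gamma^2$. Set*

$$W:=\Sigma^{-1/2}\big(\dot\Sigma-A\Sigma-\Sigma A^\top\big)\Sigma^{-1/2}.$$

*Then there is a continuous orthonormal frame $o_1(r),\dots,o_n(r)$ such that*

$$2\log\frac{\gamma}{\sigma_i(\Phi(t))}\ \ge\ \int_0^to_i^\top Wo_i\,dr,\qquad i=1,\dots,n.$$

*Proof.* Let $L:=\Sigma^{1/2}$ and $Z:=L^{-1}\Phi L(0)$. Then $Z(0)=I$ and $\dot Z=CZ$, where $C:=L^{-1}AL-L^{-1}\dot L$ satisfies $C+C^\top=-W$.

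Choose an orthogonal $V$ such that the columns of $Z(t)V$ are orthogonal with lengths $\sigma_i(Z(t))$. Factor $Z(r)V=O(r)R(r)$, with $O$ orthogonal and $R$ upper triangular with positive diagonal. Both factors are absolutely continuous, and

$$O^\top CO=O^\top\dot O+\dot RR^{-1}.$$

Since $O^\top\dot O$ is skew-symmetric, the columns $o_i$ of $O$ satisfy $\dot R_{ii}/R_{ii}=-\frac12o_i^\top Wo_i$. As $R(0)=I$ and $R_{ii}(t)=\sigma_i(Z(t))$, integration gives

$$-2\log\sigma_i(Z(t))=\int_0^to_i^\top Wo_i\,dr.$$

Finally, $\Phi(t)=L(t)Z(t)L(0)^{-1}$ implies $\sigma_i(\Phi(t))\le\gamma\sigma_i(Z(t))$. ∎

**Lemma 2.** *Let $\ell\in(0,\infty)^n$, $\psi:=s_k^{1/k}$ and $w:=\nabla\psi(\ell)$. Then*

1. *$w^\top\ell=\psi(\ell)$;*
2. *$\sum_iw_i\,o_i^\top So_i\ge s_k(S)^{1/k}$ for every symmetric positive semidefinite $S$ and every orthonormal basis $(o_i)$;*
3. *$0\le w_i\le\mathbf 1^\top w/(m+1)$ for all $i$.*

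*Proof.* The function $\psi$ is homogeneous of degree one, which gives 1). It is concave on $[0,\infty)^n$ by [16], so $\psi(d)\le w^\top d$ for all $d\ge0$. Take $d_i:=o_i^\top So_i$. Hadamard's inequality, applied to each principal minor of $S$ in the basis $(o_i)$, gives $s_k(S)\le s_k(d)$. This proves 2).

Statement 3) follows from $0\le\partial_is_k(\ell)\le s_{k-1}(\ell)$ and $\sum_i\partial_is_k(\ell)=(m+1)s_{k-1}(\ell)$. ∎

We use the following form of the Cauchy–Binet formula. Given finitely many scalars $c_\nu$ and vectors $\beta_\nu,h_\nu\in\mathbb R^n$,

$$s_k\Big(\sum_\nu c_\nu\beta_\nu h_\nu^\top\Big)=\sum_{|E|=k}c_E\det(H_E^\top B_E). \tag{10}$$

Here $c_E:=\prod_{\nu\in E}c_\nu$, and $B_E$, $H_E$ have the columns $\beta_\nu$, $h_\nu$ for $\nu\in E$. The formula holds because $B\operatorname{diag}(c)H^\top$ and $H^\top B\operatorname{diag}(c)$ have the same nonzero eigenvalues.

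For $A\in\mathcal W_n$, let $G$ be the matrix with off-diagonal entries $|A_{ij}|$ and zero column sums. For $y\in(0,\infty)^n$, define

$$Q:=\operatorname{diag}(Gy)-AY-YA^\top. \tag{11}$$

**Lemma 3.** *The matrix $Q$ is positive semidefinite. If $0<\eta<1$, $\mathbf 1^\top y=1$ and $y_j\le1/(m+\eta)$ for all $j$, then*

$$s_k(Y^{-1}Q)\ \ge\ (1+\eta)\,s_k(-A).$$

*Proof.* For $i\ne j$, write $A_{ij}=\varsigma_{ij}u_{ij}$ with $u_{ij}\ge0$ and $\varsigma_{ij}=\pm1$. For $i=j$, set

$$u_{jj}:=-\tfrac12\Big(A_{jj}+\sum_{i\ne j}|A_{ij}|\Big)\ge0,\qquad \varsigma_{jj}:=-1.$$

For all $i,j$, let $\beta_{ij}:=e_j-\varsigma_{ij}e_i$. Each $\beta_{ij}$ is an integer vector with even coordinate sum, and

$$\beta_{ij}\beta_{ij}^\top=e_ie_i^\top-e_je_j^\top+\beta_{ij}e_j^\top+e_j\beta_{ij}^\top.$$

Since $Gy=\sum_{i,j}u_{ij}y_j(e_i-e_j)$, we obtain

$$-A=\sum_{i,j}u_{ij}\,\beta_{ij}e_j^\top,\qquad Q=\sum_{i,j}u_{ij}y_j\,\beta_{ij}\beta_{ij}^\top.$$

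Thus $Q$ is positive semidefinite. With $h_{ij}:=e_j$, formula (10) gives

$$s_k(-A)=\sum_{|E|=k}u_E\,d_E,\qquad s_k(Y^{-1}Q)=\sum_{|E|=k}u_E\,q_E,$$

where

$$d_E:=\det(H_E^\top B_E)\in\mathbb Z,\qquad q_E:=\det(B_E^\top Y^{-1}B_E)\prod_{(i,j)\in E}y_j\ \ge0.$$

It suffices to show that $q_E\ge(1+\eta)d_E$ whenever $d_E\ge1$.

Fix such an $E$. The columns of $H_E$ are distinct, so they are the vectors $e_j$, $j\in J$, for a set $J$ of size $k$. For $|I|=k$, let $\Delta_I$ be the absolute value of the minor of $B_E$ with rows $I$, and let $y_I:=\prod_{i\in I}y_i$. Then $\Delta_J=d_E$, and by Cauchy–Binet

$$q_E=\sum_{|I|=k}\frac{y_J}{y_I}\,\Delta_I^2. \tag{12}$$

If $d_E\ge2$, the term $I=J$ gives $q_E\ge d_E^2\ge2d_E$.

Suppose $d_E=1$ and fix $j\in J$. In the submatrix with rows $J$, replace row $j$ by the sum of all $n$ rows of $B_E$. The new row has even entries, so the determinant is even. By linearity in that row, the determinant equals

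$$\pm1+\sum_{i\notin J}\pm\Delta_{(J\setminus\{j\})\cup\{i\}}.$$

Hence there is $i(j)\notin J$ such that the set $I_j:=(J\setminus\{j\})\cup\{i(j)\}$ has $\Delta_{I_j}\ge1$. In particular, this case cannot occur for $k=n$.

The sets $J$ and $I_j$, $j\in J$, are distinct. Since $m$ indices lie outside $J$, we have $\sum_{j\in J}y_j\ge\eta/(m+\eta)$. Therefore (12) yields

$$q_E\ \ge\ 1+\sum_{j\in J}\frac{y_j}{y_{i(j)}}\ \ge\ 1+(m+\eta)\sum_{j\in J}y_j\ \ge\ 1+\eta.\qquad∎$$

A solution of $\dot y=Gy$ need not respect the upper bound in Lemma 3. We enforce it by draining overfull compartments and renormalizing.

**Lemma 4.** *Let $G:[0,\infty)\to\mathcal C_n$ be locally integrable with zero column sums, let $0\le m\le n-1$ be an integer, and let $0<\eta<1$. There are a locally absolutely continuous $y:[0,\infty)\to(0,\infty)^n$ and a locally integrable $\rho:[0,\infty)\to[0,\infty)^n$ such that*

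$$\dot y=Gy-\operatorname{diag}(\rho)y+(\rho^\top y)y,\qquad y(0)=\mathbf 1/n. \tag{13}$$

*Moreover, $\mathbf 1^\top y=1$, $y_j\le1/(m+\eta)$, and $\rho_j=0$ whenever $y_j\le1/(m+1)$.*

*Proof.* For $m=0$, take $\rho=0$. For $m\ge1$, set

$$\theta_0:=\frac1{m+1},\qquad\theta_2:=\frac1{m+\eta},\qquad\theta_1:=\frac{\theta_0+\theta_2}2,$$

and use the feedback

$$\rho_j:=\frac{|\operatorname{tr}G|\,(y_j-\theta_0)_+}{(\theta_1-\theta_0)(1-m\theta_2)}.$$

The right-hand side of (13) is locally Lipschitz in $y$ with a locally integrable constant, so a local solution exists. It satisfies

$$\frac d{dt}(\mathbf 1^\top y-1)=(\rho^\top y)(\mathbf 1^\top y-1),$$

so $\mathbf 1^\top y=1$. It stays positive because it solves a linear system with nonnegative off-diagonal coefficients. Hence it exists for all time.

Let $\bar y:=\max_jy_j$. This function is locally absolutely continuous, and almost everywhere $\dot{\bar y}=\dot y_j$ for a maximizing index $j$. Suppose $\theta_1\le\bar y\le\theta_2$. At most $m$ coordinates exceed $\theta_0$, so $\rho^\top y\le m\theta_2\rho_j$. Also, $(Gy)_j\le|\operatorname{tr}G|\,\bar y$. Thus

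$$\dot{\bar y}\le\bar y\big(|\operatorname{tr}G|-(1-m\theta_2)\rho_j\big)\le0.$$

Since $\bar y(0)\le\theta_0$, the function $\bar y$ cannot cross $[\theta_1,\theta_2]$. ∎

### C. Proof of the Main Results

#### 1) Proof of Theorem 1

Fix $t$, $k$, $\epsilon>0$ and $0<\eta<1$. Associate $G(r)$ with $A(r)$ as above, and take $y$ and $\rho$ from Lemma 4. Apply Lemma 1 with $\Sigma:=Y$ and $\gamma:=\sqrt n$. By (11) and (13),

$$W=S+U,\qquad S:=Y^{-1/2}QY^{-1/2},\qquad U:=(\rho^\top y)I-\operatorname{diag}(\rho).$$

Let $w$ be the vector of Lemma 2 at the point $\ell(t)+\epsilon\mathbf 1$. Multiplying the inequalities of Lemma 1 by $w_i$ and summing gives

$$2\psi(\ell(t)+\epsilon\mathbf 1)\ \ge\ 2w^\top\ell(t)\ \ge\ \int_0^t\sum_iw_i\,o_i^\top(S+U)o_i\,dr. \tag{14}$$

Although $U$ may be indefinite, its contribution is nonnegative. Indeed, $\sum_i(o_i)_j^2=1$ for each $j$, so statement 3) of Lemma 2 gives

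$$\sum_iw_i\,o_i^\top Uo_i=\sum_j\rho_j\Big(y_j\mathbf 1^\top w-\sum_iw_i(o_i)_j^2\Big)\ge(\mathbf 1^\top w)\sum_j\rho_j\Big(y_j-\frac1{m+1}\Big)\ge0.$$

The last step holds because $\rho_j>0$ only if $y_j>1/(m+1)$.

The matrix $S$ is positive semidefinite and similar to $Y^{-1}Q$. Lemmas 2 and 3 therefore give

$$\sum_iw_i\,o_i^\top So_i\ \ge\ s_k(S)^{1/k}\ \ge\ (1+\eta)^{1/k}s_k(-A)^{1/k}.$$

Inserting both bounds in (14), we find

$$2^ks_k(\ell(t)+\epsilon\mathbf 1)\ge(1+\eta)D_k(t)^k.$$

Letting $\epsilon\to0$ and $\eta\to1$ proves (3). Dividing by $t^k$ and letting $t\to\infty$ proves (4). ∎

#### 2) Proof of Proposition 1

By (1), $\sum_i\chi_i=\delta_1$. For $j<n$, (4) and the inequality of arithmetic and geometric means give

$$2^{1-n}\delta_n^{\,n}\le\prod_i\chi_i\le\chi_j^{\,j}\left(\frac{\delta_1}{n-j}\right)^{n-j}.$$

The case $j=1$ is (5). Since $(n/(n-j))^{n-j}\le\mathrm e^j$, we also obtain (6) for $j<n$. For $j=n$, (6) follows from $\chi_n\ge\delta_n/2$.

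If $\mathbf 1^\top A\equiv0$, then $\mathbf 1^\top\Phi=\mathbf 1^\top$, so $\chi_1=0$. Hence $s_{n-1}(\chi)=\chi_2\cdots\chi_n$, and the same argument with $k=n-1$ gives (7). ∎

#### 3) Proof of Theorem 2

First let $k=n$, and fix $\alpha>0$. Define $A^+,A^-\in\mathcal C_n$ as follows.

- The matrix $A^+$ has the arcs $1\to2\to\dots\to n\to0$, all of weight $\alpha$.
- The matrix $A^-$ has the arcs $n\to n-1\to\dots\to1$ of weight $1$, and the arc $1\to0$ of weight $\alpha^n$.

Both are triangular, with $\det(-A^\pm)=\alpha^n$. Set

$$A(t):=\tfrac\pi2\big((\sin\omega t)_+A^++(\sin\omega t)_-A^-\big),\qquad \bar A:=\tfrac12(A^++A^-).$$

For every $\omega>0$,

$$\delta_n=\alpha,\qquad \delta_1=\tfrac12(n-1+n\alpha+\alpha^n).$$

Over the period $T=2\pi/\omega$, the transition matrix is

$$\mathrm e^{TA^-/2}\,\mathrm e^{TA^+/2}=I+T\bar A+O(T^2).$$

By Floquet theory and continuity of eigenvalues, the decay rates converge as $\omega\to\infty$ to the real parts of the eigenvalues of $-\bar A$. These eigenvalues $\mu_1\le\dots\le\mu_n$ are real, since $\bar A$ is tridiagonal with positive entries next to the diagonal.

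We compute their product by Remark 1. A choice of one outgoing arc per compartment has no cycle exactly when, for some $0\le i\le n$, the compartments $1,\dots,i$ use their arcs from $A^-$ and the others use their arcs from $A^+$. Hence

$$\mu_1\cdots\mu_n=\det(-\bar A)=2^{-n}\alpha^n\big(2+\alpha+\dots+\alpha^{n-1}\big).$$

As $\alpha\to0$, the matrix $-\bar A$ tends to a triangular matrix with diagonal $(0,\frac12,\dots,\frac12)$. Thus $\mu_2,\dots,\mu_n\to\frac12$, and

$$\frac{\mu_1\cdots\mu_n}{\delta_n^{\,n}}\to2^{1-n},\qquad \frac{\mu_1}{\delta_n^{\,n}}\to1,\qquad \frac{n-1}{2\delta_1}\to1.$$

Choosing $\alpha$ small and then $\omega$ large proves both claims for $k=n$.

For $2\le k<n$, use this construction on $k$ compartments and add $n-k$ zero rows and columns. This changes neither $\delta_k$ nor $s_k(\chi)$. For $k=1$, equality holds by (1). ∎

#### 4) Proof of Theorem 3

By (3) with $k=n$, (1), and the inequality of means,

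$$2^{1-n}D_n^n\le\ell_1\left(\frac{D_1+\frac n2\log n}{n-1}\right)^{n-1}.$$

Moreover, $|x(t)|_1\le\sqrt n\,\|\Phi(t)\|\,|x(0)|_1=n\,\mathrm e^{-\ell_1(t)}|x(0)|_1$. Together these give (8).

Under the additional hypotheses, set $t_0:=n\log n/(2\tau)$. For $t>0$, Bernoulli's inequality gives

$$\ell_1(t)\ge\lambda t\,(1+t_0/t)^{1-n}\ge\lambda t-(n-1)\lambda t_0.$$

By (2), $nD_n\le D_1$, so $na\le\tau$ and $\lambda\le2^{1-n}\tau/n$. Therefore

$$(n-1)\lambda t_0\le(n-1)2^{-n}\log n\le\tfrac14\log n,$$

which proves (9). ∎

#### 5) Proof of Proposition 2

By (2), $D_k(t)^k\ge s_k(-F)t^k$, so i) follows from Theorem 1. Under the hypotheses of ii), the exponent in (8) tends to $-\infty$ along a sequence of times. Since $|x|_1$ is nonincreasing, $x(t)\to0$.

For the last claim, fix any $\mu>1/(n-1)$ and $T\ge n\mu$. Take

$$F:=g_n(1,0),\qquad p:=g_n(0,b(t)),\qquad b(t):=(T+t)^\mu,\qquad x(0):=e_1.$$

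Then $x_1\le1$, and $\dot x_j=x_{j-1}-(1+b)x_j$ for $j\ge2$. The functions $\bar x_j:=b^{1-j}$ satisfy

$$\dot{\bar x}_j\ge-\bar x_j=\bar x_{j-1}-(1+b)\bar x_j,\qquad j\ge2.$$

By induction on $j$, we have $x_j\le\bar x_j$. The total mass lost is thus

$$\int_0^\infty x_n\,dt\le\int_0^\infty(T+t)^{-(n-1)\mu}\,dt,$$

which is less than one for large $T$. Hence $x(t)\not\to0$, although $\int_0^t|\operatorname{tr}p|\,dr=O(t^{1+\mu})$. The exponent $1+\mu$ can be taken arbitrarily close to $n/(n-1)$. ∎

#### 6) Proof of Theorem 4

Each semigroup $r\mapsto\mathrm e^{rA(t)}$ is bounded, so $s_k(-A(t))\ge0$ and $D_k$ is well defined. By invariance, $A(t)v_j$ lies in the tangent cone of $\mathcal B$ at $v_j$. Hence

$$A(t)v_j=\sum_{i\ne j}u_{ij}(t)(v_i-v_j),\qquad u_{ij}(t)\ge0.$$

By Carathéodory's theorem, a linearly independent subset of the vectors $v_i-v_j$ suffices. Choosing the first suitable subset in a fixed list makes the $u_{ij}$ measurable and bounded by a constant times $\|A(t)\|$.

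Let $G$ be the $N\times N$ matrix with off-diagonal entries $u_{ij}$ and zero column sums. Let $\dot y=Gy$ with $y(0)=\mathbf 1/N$, so that $y$ is a positive probability vector. Set

$$\Sigma:=\sum_jy_jv_jv_j^\top,\qquad \beta_{ij}:=v_j-v_i.$$

Then $\Sigma$ and $\gamma$ satisfy the hypotheses of Lemma 1. The computation in Lemma 3 now gives

$$-A\Sigma=\sum_{i\ne j}u_{ij}y_j\,\beta_{ij}v_j^\top,\qquad Q:=\dot\Sigma-A\Sigma-\Sigma A^\top=\sum_{i\ne j}u_{ij}y_j\,\beta_{ij}\beta_{ij}^\top.$$

For an indeterminate $\zeta$, apply (10) with $k=n$ to the triples $(c,\beta,h)$ of the forms $(\zeta y_j,v_j,v_j)$ and $(u_{ij}y_j,\beta_{ij},v_j)$. We obtain

$$\det(\zeta\Sigma-A\Sigma)=\sum_{|E|=n}c_E\det B_E\det H_E,\qquad \det(\zeta\Sigma+Q)=\sum_{|E|=n}c_E(\det B_E)^2.$$

By the definition of $\kappa$, we have $\det B_E\det H_E\le\kappa(\det B_E)^2$ for every $E$. Comparing the coefficients of $\zeta^{n-k}$ and dividing by $\det\Sigma$ gives

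$$s_k(-A)\le\kappa\,s_k(W),\qquad W=\Sigma^{-1/2}Q\Sigma^{-1/2}.$$

Since $W$ is positive semidefinite, Lemma 1 shows that $\ell_i^{\mathcal B}\ge0$. As in (14), Lemmas 1 and 2 then give

$$2\psi(\ell^{\mathcal B}(t)+\epsilon\mathbf 1)\ge\int_0^ts_k(W)^{1/k}\,dr\ge\kappa^{-1/k}D_k(t).$$

Letting $\epsilon\to0$ completes the proof. ∎

#### 7) Proof of Proposition 3

Let $y^0:=\mathbf 1$, $y^r:=P_ry^{r-1}$ and $Y_r:=\operatorname{diag}(y^r)$. These vectors are positive and have sum at most $n$. Hence $\|Y_N\|\le n$ and $\det Y_N\le1$. Set $Z_r:=Y_r^{-1/2}P_rY_{r-1}^{1/2}$.

Fix $r$, and write $P:=P_r$, $y:=y^{r-1}$, $e_0:=0$ and $P_{0j}:=1-\sum_{i=1}^nP_{ij}$. The formula for the covariance of a probability vector gives

$$Y_r-PY_{r-1}P^\top=\sum_{j=1}^ny_j\sum_{0\le i<i'\le n}P_{ij}P_{i'j}\,(e_i-e_{i'})(e_i-e_{i'})^\top.$$

Keep only the pairs $\{i,i'\}$ that contain $j$. With $\tilde y_j:=y_jP_{jj}$, this shows that the left-hand side dominates, in the positive semidefinite order, the matrix

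$$\tilde Q:=\sum_{j=1}^n\sum_{i=0}^n\tilde y_jP_{ij}(e_j-e_i)(e_j-e_i)^\top.$$

Replacing the last factor $(e_j-e_i)^\top$ by $e_j^\top$ turns $\tilde Q$ into $(I-P)\operatorname{diag}(\tilde y)$. In the expansions (10) of the two determinants, $\det B_E$ is an integer and $|\det H_E|\le1$. Hence $\det\tilde Q\ge\det(I-P)\prod_j\tilde y_j$. It follows that $I-Z_rZ_r^\top$ is positive semidefinite and

$$\det(I-Z_rZ_r^\top)\ \ge\ \frac{\det Y_{r-1}}{\det Y_r}\,\det(I-P_r)\prod_j(P_r)_{jj}. \tag{15}$$

Let the columns of $O_0$ be right singular vectors of $Z:=Z_N\cdots Z_1=Y_N^{-1/2}P_N\cdots P_1$. Take successive QR factorizations $Z_rO_{r-1}=O_rR_r$ with positive diagonals. Then

$$\prod_r(R_r)_{ii}=\sigma_i(Z)\ge\mathrm e^{-\ell_i}.$$

The matrix $I-R_rR_r^\top$ is orthogonally similar to $I-Z_rZ_r^\top$, and its $i$-th diagonal entry is at most $1-(R_r)_{ii}^2$. Thus $(R_r)_{ii}\le1$, and Hadamard's inequality gives

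$$\prod_i\big(1-(R_r)_{ii}^2\big)\ge\det(I-Z_rZ_r^\top).$$

For numbers $z_r\in[0,1]$, the geometric means of the $z_r$ and of the $1-z_r$ sum to at most one. Applying this to $z_r=(R_r)_{ii}^2$ yields

$$\prod_i\big(1-\mathrm e^{-2\ell_i/N}\big)\ \ge\ \prod_{i,r}\big(1-(R_r)_{ii}^2\big)^{1/N}\ \ge\ \prod_r\det(I-Z_rZ_r^\top)^{1/N}.$$

The claim now follows from (15), since the ratios there telescope to $1/\det Y_N\ge1$. ∎
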